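# Local Projection Inference with Many Slow Variables: The Minimax Rate in Sparse Gaussian VARs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately a recursively identified impulse response can be estimated when many variables are ordered before the shock. We consider $T$ observations from a stable, well-conditioned Gaussian VAR with $P\ge T$ variables. The shock variable and the $n$ variables before it each have at most $s$ nonzero lag coefficients. Suppose that $ns\log^2P=o(T)$, $\log P\le T^{1/4}$ and $ns^2\le P^{1-\gamma}$ for some $\gamma>0$. At each fixed horizon $h\geq1$, the minimax rate is then $T^{-1/2}+s\sqrt n\,\log P/T$. Requiring all remaining equations to be sparse improves this rate by at most a factor $\sqrt{\log P}$. We construct an estimator that attains the rate and gives uniformly valid normal inference when $s\sqrt n\log P=o(\sqrt T)$. We also give examples in which the desparsified lasso local projection loses a further factor $\sqrt n$.

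## 1 Introduction

In this paper, we establish how far inference on impulse responses by high-dimensional local projections (LPs) can be extended under recursive identification. The LP of Jordà (2005) regresses a future outcome on a shock variable and controls. A recursive ordering is imposed by including the current values of the "slow" variables, which cannot react to the shock within the period (Plagborg-Møller and Wolf, 2021). Adamek, Smeekes and Wilms (2024), henceforth ASW, estimate this regression by the desparsified lasso of van de Geer et al. (2014), leaving the response parameter unpenalized. Their framework allows the slow block to be large. In their monetary policy application, more than half of the 122 series are slow.

The theory of ASW requires sparsity both of the LP and of the nodewise regression of the shock variable on the controls. They motivate the latter by reference to a sparse VAR. However, with $n$ slow variables the nodewise regression inherits the predictors of all $n$ slow equations. If each equation has $s$ nonzero coefficients, it can have about $ns$. The resulting condition is at best $ns\log P=o(\sqrt T)$, where $P$ is the number of series. Since no equation of the VAR has more than $s$ coefficients, one might hope that a better method needs only $s\log P=o(\sqrt T)$.

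We show that the true boundary is at the geometric mean of $s$ and $ns$. We work with stable, well-conditioned Gaussian VARs, a fixed horizon, and the growth conditions in the abstract, and we obtain three results.

First, when the slow equations and the equation of the shock variable are $s$-sparse, no estimator converges uniformly faster than
$$
R_T:=\frac1{\sqrt T}+\frac{s\sqrt n\,\log P}{T}.
$$
The bound applies to LP and VAR methods alike. If every equation is sparse, it still holds up to a factor $\sqrt{\log P}$. For instance, with $n=s=T^{2/5}$ and $P=T^2$, root-$T$ estimation is impossible although both $n\log P$ and $s\log P$ are $o(\sqrt T)$.

Second, the rate $R_T$ is attained in polynomial time, with no sparsity assumption on the LP, the fast equations or the innovation covariance. Normal inference is possible when $s\sqrt n\log P=o(\sqrt T)$. For bounded $s$, this permits any $n=o(T/\log^2P)$.

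Third, this improvement requires a different estimator. For penalties of order $\lambda_T\ge C\sqrt{\log P/T}$, with $s\to\infty$ and $T^{-1/2}\ll ns\lambda_T^2\ll1$, we give a sparse VAR in which the error of the ASW estimator is at least of order $ns\lambda_T^2$.

The closest lower bounds concern independent observations. Ren et al. (2015), Cai and Guo (2017) and Javanmard and Montanari (2018) establish the barrier $s\log P/T$. Bradic, Fan and Zhu (2022) show that the rate is $T^{-1/2}+k\log P/T$ when only the nodewise regression is restricted, to $k$ nonzero coefficients. Carried over to our problem, these results would leave the second term anywhere between $s\log P/T$ and $ns\log P/T$. We use their device of hiding weak predictors while matching low-dimensional covariances. The additional ingredient is a prior that spreads each hidden predictor over a random group of equations.

In the time series literature, Krampe, Paparoditis and Trenkler (2023) estimate structural responses consistently under row sparsity. For inference they add sparsity of the columns and of the impact matrix. Dettaa and Wang (2024) observe that a sparse VAR can have dense LPs at longer horizons, and test Granger causality under row and column sparsity. Cha (2024) assumes decaying coefficients in both the outcome and shock regressions. Gao, Liu and Peng (2026) study long horizons with an identity impact matrix, and Yu et al. (2026) use block cross-fitting under rate conditions on the nuisance estimators. These papers give sufficient conditions. To our knowledge, the dependence of the minimax rate on the position of the shock in the ordering has not been determined before.

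Section 2 presents the model, the lower bound and the matching estimator. Section 3 examines the desparsified lasso, and Section 4 concludes. Assumptions and proofs are in Appendices A and B.

Regarding notation, $\|\cdot\|_r$ is the $l_r$-norm of a vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathrm{av}_I$ for the average over $t\in I$, and set $\ell:=\log P$ and $\delta:=\sqrt{\ell/T}$.

## 2 High-dimensional Local Projections with Many Slow Variables

Consider observations $z_1,\dots,z_T$ from the stationary VAR
$$
z_t=\sum_{k=1}^KA_kz_{t-k}+\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}N(0,\Sigma),\tag{2.1}
$$
where $z_t=(w_t',y_t,x_t,f_t')'\in\mathbb R^P$. Here $y_t$ is the response, $x_t$ the shock variable, $w_t$ the slow controls and $f_t$ the fast controls. As in ASW, the response is itself slow. Let $n\ge2$ be the number of variables ordered before $x_t$, so that $w_t\in\mathbb R^{n-1}$.

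Write $d_t=(w_t',y_t,x_t)'$ and $X_t=(z_{t-1}',\dots,z_{t-K}')'$. The LP at horizon $h\ge1$ is the population regression
$$
y_{t+h}=b'd_t+\pi'X_t+u_{h,t}.\tag{2.2}
$$
The impulse response is the coefficient of $x_t$, namely $\phi_h=\iota'b$ with $\iota=(0,\dots,0,1)'$. We write the first $n+1$ equations of (2.1) as
$$
d_t=BX_t+e_t,\qquad e_t\sim N(0,\Sigma_d).\tag{2.3}
$$
Since $e_t$ is uncorrelated with $X_t$, we have $\mathbb E\,e_ty_{t+h}=\Sigma_db$.

The assumptions are stated in Appendix A. Assumption A.1 imposes stability and bounds the eigenvalues of $\Sigma$, which is otherwise unrestricted. Assumption A.2 requires $P\ge T$, $\ell\le T^{1/4}$ and $ns\ell^2=o(T)$. Assumption A.3, needed only for the lower bound, requires $ns^2\le P^{1-\gamma}$.

We study two classes of processes satisfying Assumption A.1:

- $\mathcal M$, in which each row of $B$ has at most $s$ nonzero entries;
- $\mathcal M_{\rm all}\subset\mathcal M$, in which each row of $(A_1,\dots,A_K)$ has at most $s$ nonzero entries.

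**Example 1 (Nodewise regression).** Let $\psi\in\mathbb R^n$ be the coefficient in the regression of the last entry of $e_t$ on the others, and let $B_i$ be row $i$ of $B$. The nodewise regression of ASW is
$$
x_t=\psi'(w_t',y_t)'+\Big(B_{n+1}-\sum_{i=1}^n\psi_iB_i\Big)X_t+\text{structural shock}.
$$
Even in $\mathcal M_{\rm all}$, it can have $n+(n+1)s$ nonzero coefficients.

### 2.1 Limits to Estimation

**Theorem 1.** *Under Assumptions A.1–A.3, there is a constant $c>0$ such that*
$$
\liminf_{T\to\infty}\ \inf_{\tilde\phi}\ \sup_{\mathcal C}\ \mathbb P\big(|\tilde\phi-\phi_h|\ge cR\big)\ge\frac38,
$$
*where the infimum is over all estimators based on $z_1,\dots,z_T$, in each of the following cases:*

*(a) $\mathcal C=\mathcal M$ and $R=R_T$;*

*(b) $\mathcal C=\mathcal M_{\rm all}$ and $R=R_T$, provided that $s^h\ge nP^\gamma$ and $ns\le TP^{-\gamma}$;*

*(c) $\mathcal C=\mathcal M_{\rm all}$ and $R=T^{-1/2}+s\sqrt{n\ell}/T$.*

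*In each case and for large $T$, any interval with 95% coverage throughout $\mathcal C$ has length at least $cR$ with probability at least $0.65$ at some member of $\mathcal C$.*

An informal count, ignoring logarithms, explains the factor $\sqrt n$. Let the shock variable and the future outcome both load on the slow variables with weights of order $n^{-1/2}$. Take a lagged predictor that enters $q$ slow equations with coefficients $T^{-1/2}$. It enters the nodewise regression and the LP with coefficients of order $q/\sqrt{nT}$.

If the $q$ equations are chosen at random, this predictor cannot be detected while $q\lesssim\sqrt n$, which is the familiar elbow of sparse signal detection (Baraud, 2002). Row sparsity leaves room for $ns/q$ such predictors. Omitting all of them shifts the impulse response by about $(ns/q)\cdot q^2/(nT)=sq/T$. At $q=\sqrt n$ this is $s\sqrt n/T$.

### 2.2 Local Projection Estimation

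We estimate the equations in (2.3) separately and use their residuals as instruments. Each of the $n+1$ resulting moment conditions can be given a bias of order $s\ell/T$, so that the bias vector has length of order $s\sqrt n\ell/T$. Two difficulties remain. The coefficient $\pi$ may be too dense to estimate, so we balance the outcome against $X_t$ without estimating $\pi$. In addition, a remainder of order $n/T$ would be too large when $n\gg\sqrt T$, so we solve the moment conditions by repeated corrections on fresh data.

A *block* of size $m$ is a set of dates $\{t_0+K,t_0+2K,\dots,t_0+mK\}$. Its *segment* is the data $z_{t_0},\dots,z_{t_0+mK+h}$. Let $J=\lceil\log T\rceil$, and choose an integer $1\le L\le\log T$. We use

- one block $I_0$ of size $\lfloor T/(4K)\rfloor$;
- for each $k=1,\dots,J$, a pair of blocks of size $m_k=\lfloor T/(16K(J-k+1)^2)\rfloor$;
- $L$ further pairs of blocks of size $m_*=\lfloor T/(8KL)\rfloor$.

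Consecutive segments are separated by $\lceil\ell^2\rceil$ dates. Under Assumption A.2, they all fit in the sample for large $T$.

On $I_0$, estimate each row of $B$ by the lasso,
$$
\hat B_i'\in\arg\min_{\beta}\ \mathrm{av}_{I_0}(d_{i,t}-\beta'X_t)^2+2C_\lambda\delta\|\beta\|_1 .
$$
Put $\hat e_t=d_t-\hat BX_t$ for all $t$, and $\hat\Sigma_d=\mathrm{av}_{I_0}\,\hat e_t\hat e_t'$.

The *correction* of a vector $\beta\in\mathbb R^{n+1}$ on a pair of blocks $(I',I)$ of size $m$ is defined as follows. Let
$$
Y_t=y_{t+h}-\beta'\hat e_t,\qquad \hat\xi=\mathrm{av}_{I'}X_tY_t,\qquad \eta=\sqrt{\ell/m}.
$$
Going through $t\in I$ in order, compute
$$
W^\pm_{j,t}=\exp\Big\{\sum_{t'\in I,\,t'<t}\big(\pm\eta F_{j,t'}-\eta^2F_{j,t'}^2\big)\Big\},\qquad
\mu_t=\frac{W_t^+-W_t^-}{\sum_{j=1}^{KP}(W^+_{j,t}+W^-_{j,t})},
$$
$$
p_t=a\,\mathrm{sign}(\mu_t'X_t),\qquad F_t=\hat\xi-p_tX_t,
$$
where $a$ is a constant and $\mathrm{sign}(0)=1$. The corrected vector is
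$$
\beta+\hat\Sigma_d^{-1}\,\mathrm{av}_I\,\hat e_t(Y_t-p_t),\tag{2.4}
$$
with a generalized inverse if needed.

The signs make $Y_t-p_t$ nearly orthogonal to every lagged regressor, while $p_t$ is known before $e_t$ is realized. Balancing in the maximum norm is used by Athey, Imbens and Wager (2018) and by Bradic, Fan and Zhu (2022). Predictable debiasing weights are used by Deshpande, Javanmard and Mehrabi (2023). The weights $W^\pm_{j,t}$ are a variant of the second-order exponential weights of Cesa-Bianchi, Mansour and Stoltz (2007).

Starting from $b_0=0$, let $b_k$ be the correction of $b_{k-1}$ on the $k$th pair of blocks. Then correct the same vector $b_J$ separately on each of the last $L$ pairs, and denote the last coordinates of the results by $\hat\phi^{(1)},\dots,\hat\phi^{(L)}$. The estimator and, for $L\ge2$, its standard error are given by
$$
\hat\phi_h=\frac1L\sum_{l=1}^L\hat\phi^{(l)},\qquad
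\widehat{\rm se}^2=\frac{1}{L(L-1)}\sum_{l=1}^L\big(\hat\phi^{(l)}-\hat\phi_h\big)^2.\tag{2.5}
$$
This is the between-group standard error used by Ibragimov and Müller (2010).

### 2.3 Local Projection Inference

**Theorem 2.** *Let Assumptions A.1 and A.2 hold, and let $C_\lambda$ and $a$ be sufficiently large constants, depending only on the constants in Assumption A.1. The following hold uniformly over $\mathcal M$.*

*(a) $\hat\phi_h-\phi_h=O_p\big(T^{-1/2}+\sqrt L\,s\sqrt n\,\ell/T\big)$. In particular, the choice $L=1$ attains $R_T$.*

*(b) If $L\to\infty$ and $Lns^2\ell^2/T\to0$, then $\widehat{\rm se}=O_p(T^{-1/2})$ and*
$$
\sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{\hat\phi_h-\phi_h}{\widehat{\rm se}}\le z\right)-\Phi(z)\right|\to0,
$$
*where $\Phi$ is the standard normal distribution function.*

The estimator with $L=1$ does not require knowledge of $s$. A sequence $L$ as in (b) exists whenever $s\sqrt n\ell=o(\sqrt T)$. The theorem concerns rates and validity. We do not claim that the estimator has the smallest possible variance, and it is not tuned for small samples.

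The two bounds match, and they extend to the weak sparsity used by ASW.

**Corollary 1.** *(a) Under Assumptions A.1–A.3, the minimax rate over $\mathcal M$ is $R_T$. A uniformly root-$T$ consistent estimator exists if and only if $s\sqrt n\,\ell=O(\sqrt T)$.*

*(b) Let $0<r<1$ and $s_r\ge1$, and replace the sparsity restriction in $\mathcal M$ by $\max_i\|B_i\|_r^r\le s_r$. If Assumptions A.1–A.3 hold with $s=\lceil s_r\delta^{-r}\rceil$, the minimax rate is $T^{-1/2}+s_r\sqrt n\,(\ell/T)^{1-r/2}$.*

## 3 The Desparsified Lasso in a Sparse Structural VAR

Let $V_t=(w_t',y_t,X_t')'$ collect the controls, and take all averages over $t=K+1,\dots,T-h$. The ASW estimator starts from
$$
(\hat\phi^{\rm init},\hat\beta)\in\arg\min_{\phi,\beta}\ \mathrm{av}(y_{t+h}-\phi x_t-\beta'V_t)^2+2\lambda\|\beta\|_1,
$$
$$
\hat\psi\in\arg\min_{\psi}\ \mathrm{av}(x_t-\psi'V_t)^2+2\lambda_1\|\psi\|_1 .
$$
With $\hat v_t=x_t-\hat\psi'V_t$ and $\hat\tau^2=\mathrm{av}\,\hat v_t^2+\lambda_1\|\hat\psi\|_1$, it is
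$$
\hat\phi_h^{\rm DL}=\hat\phi^{\rm init}+\hat\tau^{-2}\,\mathrm{av}\,\hat v_t\big(y_{t+h}-\hat\phi^{\rm init}x_t-\hat\beta'V_t\big).
$$
Roughly, its theory requires $\sqrt T\lambda^2$ times the number of nonzero coefficients to be small. The next result shows that, for this estimator, the count $ns$ from Example 1 cannot be reduced.

**Theorem 3.** *Let Assumptions A.1 and A.2 hold, and let $\lambda_T\ge C_0\delta$ be deterministic, with $C_0$ a sufficiently large constant. Suppose that*
$$
s\to\infty,\qquad ns\lambda_T^2\to0,\qquad \sqrt T\,ns\lambda_T^2\to\infty .
$$
*There are a constant $c>0$ and a sequence of processes in $\mathcal M_{\rm all}$ such that, for any fixed $C_1$ and any possibly data-dependent $\lambda,\lambda_1\in[\lambda_T,C_1\lambda_T]$,*
$$
\mathbb P\big(|\hat\phi_h^{\rm DL}-\phi_h|\ge c\,ns\lambda_T^2\big)\to1 .
$$

**Example 2 (Three regimes).** Let $P=T^2$ and $\lambda_T=C_0\delta$. Let $n$ and $s$ grow as positive powers of $T$ with $ns\ll T$, where $\ll$ here means smaller by a power of $T$. The results for $\mathcal M_{\rm all}$ are as follows.

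| Regime | Conclusion |
|---|---|
| $ns\ll\sqrt T$ | The nodewise regression meets the usual sparsity condition. |
| $s\sqrt n\ll\sqrt T\ll ns$ | The desparsified lasso is not uniformly root-$T$ consistent, while (2.5) gives root-$T$ normal inference. |
| $\sqrt T\ll s\sqrt n$ | No estimator is uniformly root-$T$ consistent. |

At every horizon with $n\ll s^h$, the minimax rate over $\mathcal M_{\rm all}$ is exactly $R_T$.

## 4 Conclusion

We have shown that the position of a shock in a recursive ordering affects how well its impulse response can be estimated. Under Assumptions A.1–A.3, ordering $n$ variables before the shock multiplies the usual term $s\log P/T$ by $\sqrt n$. The desparsified lasso can incur a factor $n$.

These results have limits. The upper bound assumes a Gaussian VAR, so it does not cover the dependence and tails that ASW allow. The lower bound exceeds the order $T^{-1/2}$ only when $P$ is larger than $T$ by a power. It concerns row sparsity of the reduced form, and may be avoided by stronger restrictions, such as sparsity of the structural policy equation. Finally, for $\mathcal M_{\rm all}$ outside the conditions of Theorem 1(b), our bounds can differ by a factor $\sqrt{\log P}$, and we have not closed this gap.

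## Appendix A: Assumptions

The integers $P$, $n\ge2$ and $s\ge1$ may depend on $T$. Generic positive constants $c,C$ depend only on $K,h,\rho,M,\gamma$ and the tuning constants, so all bounds are uniform over $\mathcal M$. Inequalities are asserted for sufficiently large $T$. We write $\|\cdot\|_F$ for the Frobenius norm, and $\bar{\mathbf 1}$ for the unit vector with equal positive entries, of whichever dimension is required.

**Assumption A.1.** The process is the stationary solution of (2.1). The integers $K,h\ge1$ and the constants $\rho\in(0,1)$ and $M>1$ are fixed. We have $\sum_k\|A_k\|\le\rho$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**Assumption A.2.** $P\ge T$, $\ell\le T^{1/4}$ and $ns\ell^2/T\to0$.

**Assumption A.3.** $ns^2\le P^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.

## Appendix B: Proofs

### B.1 The lower bound

We first describe a family of processes. Fix an integer $g\ge1$.

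A *$(q,\theta)$-array* is a random $gq\times gs$ matrix made of $s$ independent layers of $g$ columns each. In each layer, the rows are divided uniformly at random into $g$ labelled groups of size $q$. Column $j$ of the layer equals $\sqrt{\theta/T}$ on group $j$ and zero elsewhere. An array $D$ thus has $s$ nonzero entries in each row and $q$ in each column. Hence
$$
D\bar{\mathbf 1}=\zeta\bar{\mathbf 1},\qquad D'\bar{\mathbf 1}=\zeta\bar{\mathbf 1},\qquad\|D\|=\zeta,\qquad\text{where }\zeta^2=sq\theta/T.\tag{B.1}
$$
For the norm we use that $\|D\|^2$ is at most the largest row sum times the largest column sum.

Let $D_1$ be a $(q_1,\theta_1)$-array with $gq_1\le n-1$ and norm $\zeta_1$. For a constant $\alpha\in(0,1)$, put
$$
H=\begin{pmatrix}D_1\\-\alpha\zeta_1\bar{\mathbf 1}'\\D_2\end{pmatrix}.
$$
The matrix $D_2$ has $k_2$ rows and depends on the case of Theorem 1:

- (a) $k_2=1$ and $D_2=\zeta_2\bar{\mathbf 1}'$ for some $\zeta_2>0$;
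- (b) $D_2$ is an independent $(q_2,1)$-array with norm $\zeta_2$, so $k_2=gq_2$;
- (c) $k_2=1$ and $D_2=\zeta_2\bar{\mathbf 1}'$ with $\zeta_2=-\alpha\zeta_1$.

In each case $\|H\|^2\le\bar\zeta^2:=(1+\alpha^2)\zeta_1^2+\zeta_2^2$.

Let $G$ be a matrix with $gs$ groups of $N_0$ columns. Independently for each $j$, place column $j$ of $H$ at a uniformly chosen position in group $j$, and set the other columns to zero. Given $G$, draw
$$
\begin{pmatrix}U_t\\\omega_{t-1}\end{pmatrix}\overset{iid}{\sim}N\left(0,\begin{pmatrix}I&G\\G'&I\end{pmatrix}\right),\qquad U_t=\begin{pmatrix}w_t^\circ\\v_t\\u_t\end{pmatrix},\qquad t\in\mathbb Z,\tag{B.2}
$$
where $U_t$ is partitioned like the rows of $H$. The observed variables are defined as follows.

- The first $gq_1$ slow controls are $w_t^\circ$, and $x_t=v_t+\alpha\bar{\mathbf 1}'w_t^\circ$.
- The fast variables include $\omega_t$ and a vector $f_t^\circ$. In cases (a) and (b), $f_t^\circ=u_t$. In case (c), $f_t^\circ=u_t+\alpha\bar{\mathbf 1}'w_t^\circ$.
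- Assuming $k_2\le s^h$, take $k_2$ leaves of the complete $s$-ary tree of depth $h$, together with their ancestors. The root is $y$, the leaves are the entries of $f^\circ$, and the other nodes are further fast variables. Let $|i|$ count the leaves at or below node $i$. Each node $i$ that is not a leaf follows
$$
z_{i,t}=\rho\sum_{j\text{ child of }i}\sqrt{|j|/|i|}\;z_{j,t-1}+\epsilon_{i,t},
$$
with its own independent $N(0,1)$ innovations.
- All remaining variables are independent $N(0,1)$ white noise.

This requires $n+1+hk_2+gsN_0\le P$. The *null process* is obtained by replacing $G$ by zero.

**Lemma B.1.** *There is an $\alpha\in(0,1)$, depending only on $M$, with the following property. If $\bar\zeta\to0$, then for every realization of $G$ the process belongs to $\mathcal M$ in case (a), and to $\mathcal M_{\rm all}$ in cases (b) and (c). Its impulse response is*
$$
\phi_h=\frac{\alpha\rho^h\zeta_1\zeta_2}{1-(1+\alpha^2)\zeta_1^2}.\tag{B.3}
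$$
*The null process belongs to $\mathcal M_{\rm all}$ and has $\phi_h=0$.*

**Proof:** By (B.2), $U_t$ equals $G\omega_{t-1}$ plus an innovation with covariance $I-GG'$, which is independent of the past and of $\omega_t$. The process is therefore a VAR(1).

The linear map from $U_t$ to $(w_t^\circ,x_t,f_t^\circ)$ is within $2\alpha$ of the identity in spectral norm. All other innovations are independent and standard normal. The eigenvalues of $\Sigma$ thus lie in $[1/M,M]$ when $\alpha$ and $\bar\zeta$ are small enough.

By (B.1), the lag coefficients cancel in the equation of $x_t$, and in case (c) also in that of $f_t^\circ$. The nonzero rows of $A_1$ are therefore of two kinds. Some are rows of $G$, which act on $\omega_{t-1}$. The others are tree rows, which have norm $\rho$ and disjoint supports outside $\omega_{t-1}$. Hence $\|A_1\|\le\max(\rho,\bar\zeta)=\rho$. Every row has at most $s$ nonzero entries, except that of the fast variable $f^\circ$ in case (a).

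Iterating the tree equations shows that $y_{t+h}$ equals $\rho^h\bar{\mathbf 1}'f_t^\circ$ plus innovations dated after $t$. The LP regressors other than $(w_t^\circ,x_t,\omega_{t-1})$ are independent of $(U_t,\omega_{t-1})$. Thus $\phi_h/\rho^h$ is the coefficient of $v_t$ in the regression of $\bar{\mathbf 1}'u_t$ on $(w_t^\circ,v_t,\omega_{t-1})$.

By (B.1), the components of $w_t^\circ$ and $\omega_{t-1}$ orthogonal to $\bar{\mathbf 1}$ are independent of $(\bar{\mathbf 1}'w_t^\circ,v_t,\bar{\mathbf 1}'u_t,\bar{\mathbf 1}'\omega_{t-1})$, so they can be dropped. Given the last of these four variables, the first three have covariance $I-\vartheta\vartheta'$, where $\vartheta=(\zeta_1,-\alpha\zeta_1,\zeta_2)'$. Its inverse is $I+\vartheta\vartheta'/(1-\|\vartheta\|^2)$. The required coefficient is therefore $-\vartheta_2\vartheta_3/(1-\|\vartheta\|^2+\vartheta_3^2)$, which gives (B.3). For the null process, take $\vartheta=0$. $\square$

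The value (B.3) does not depend on the realization of $G$. All columns of $H$ have the same deterministic squared norm, which we denote by $\sigma/T$. We assign to a $(q,\theta)$-array the *cost* $\min\{q\theta,\ e^{\theta+1}q/g\}$, and to a deterministic row $\zeta\bar{\mathbf 1}'$ the cost $T\zeta^2/(gs)$.

**Lemma B.2.** *Let $\mathbb P_0$ be the law of the sample under the null process, and $\mathbb P_1$ its law averaged over $G$. Let $\mathcal K$ be $\sigma\bar\zeta^2$ plus the costs of the three parts of $H$. If $\bar\zeta\le1/2$, then*
$$
1+\chi^2(\mathbb P_1,\mathbb P_0)\le\exp\big(gs\,e^{\mathcal K}/N_0\big).
$$

**Proof:** The sample is a fixed function of the pairs (B.2) for $t=1,\dots,T$, and of $\omega_T$, $(U_t)_{t\le0}$ and the remaining innovations. The latter variables are independent of those $T$ pairs, and their law does not depend on $G$. It suffices to bound the divergence for the pairs.

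For symmetric $E,\tilde E$ of norm at most $1/2$, consider the likelihood ratios of $N(0,I+E)$ and $N(0,I+\tilde E)$ with respect to $N(0,I)$. A Gaussian integral shows that their product has mean $\det(I-E\tilde E)^{-1/2}$ under $N(0,I)$. Applied to (B.2), with $(\tilde H,\tilde G)$ an independent copy of $(H,G)$, this gives
$$
1+\chi^2(\mathbb P_1,\mathbb P_0)\le\mathbb E\det(I-G\tilde G')^{-T}.
$$

Let $O\subset\{1,\dots,gs\}$ be the set of groups in which $G$ and $\tilde G$ use the same position. It is independent of $(H,\tilde H)$, and $|O|$ is binomial with parameters $gs$ and $1/N_0$. Writing $H_O$ for the columns of $H$ in $O$, we have $G\tilde G'=H_O\tilde H_O'$. The determinant therefore equals $\det(I-\Gamma)$ with $\Gamma=\tilde H_O'H_O$. Since $\|\Gamma\|\le1/4$, and $|\mathrm{tr}\,\Gamma^j|\le\|\Gamma\|_F^2\|\Gamma\|^{j-2}$ for $j\ge2$,
$$
-T\log\det(I-\Gamma)=T\sum_{j\ge1}\frac{\mathrm{tr}\,\Gamma^j}{j}\le T\,\mathrm{tr}\,\Gamma+T\|\Gamma\|_F^2\le T\,\mathrm{tr}\,\Gamma+|O|\sigma\bar\zeta^2 .
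$$

A deterministic row contributes $|O|$ times its cost to $T\,\mathrm{tr}\,\Gamma$. A $(q,\theta)$-array contributes $\theta\mathcal N$, where $\mathcal N$ counts the entries in columns $O$ that are nonzero in both copies. Clearly $\theta\mathcal N\le|O|q\theta$.

For the second bound in the cost, consider one layer, containing $o$ columns of $O$, and condition on the first copy. It assigns $qo$ rows to these columns. The probability that the second copy assigns $j$ specified rows among them to the same columns is at most
$$
\frac{q^j}{gq(gq-1)\cdots(gq-j+1)}\le\Big(\frac eg\Big)^j,
$$
because $k(k-1)\cdots(k-j+1)\ge(k!)^{j/k}\ge(k/e)^j$. Write the exponential of this layer's contribution as the product over the $qo$ rows of $1+(e^\theta-1)\mathbb 1\{\text{the row matches}\}$. Expanding the product bounds its mean by $(1+e^{\theta+1}/g)^{qo}$. The layers are independent, so $\mathbb E(e^{\theta\mathcal N}\mid O)\le\exp(|O|e^{\theta+1}q/g)$.

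Since the arrays are independent,
$$
1+\chi^2(\mathbb P_1,\mathbb P_0)\le\mathbb E\,e^{\mathcal K|O|}\le\big(1+e^{\mathcal K}/N_0\big)^{gs}\le\exp\big(gs\,e^{\mathcal K}/N_0\big).\qquad\square
$$

**Proof of Theorem 1:** Put $n'=n-1$, $\ell_0=\lfloor\gamma\ell/12\rfloor$ and $N_0=\lfloor P/(2gs)\rfloor$.

*Parameters in cases (a) and (b).* Take
$$
\theta_1=\ell_0,\qquad q_1=\big\lceil\sqrt{n'e^{-\ell_0}}\,\big\rceil,\qquad g=\lfloor n'/q_1\rfloor,\qquad\zeta_2^2=sg\ell_0/T.
$$
In case (b), the last choice means $q_2=g\ell_0$. If $n'\le e^{\ell_0}$, then $q_1=1$ and $g=n'$. Otherwise $q_1/g\le2q_1^2/n'\le8e^{-\ell_0}$. In both situations,
$$
q_1\le g\le\sqrt{n'e^{\ell_0}},\qquad n'/2\le gq_1\le n',
$$
and $D_1$ has cost at most $\max(\ell_0,8e)=\ell_0$. The middle row has cost $\alpha^2q_1\ell_0/g\le\ell_0$. The cost of $D_2$ is $\ell_0$ in case (a) and at most $e^2\ell_0$ in case (b).

We also have $\bar\zeta^2\le3sg\ell_0/T$. In case (a), $\sigma\le3q_1\ell_0$, so $\sigma\bar\zeta^2\le9ns\ell^2/T\to0$. In case (b), $\sigma\le3g\ell_0$, so $\sigma\bar\zeta^2\le9nsP^{\gamma/12}\ell^2/T\to0$. In that case $k_2=g^2\ell_0\le nP^{\gamma/12}\ell\le s^h$, as the tree requires. Finally,
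$$
\zeta_1\zeta_2=s\ell_0\sqrt{gq_1}/T\ge c\,s\sqrt n\,\ell/T.\tag{B.4}
$$

*Parameters in case (c).* If $n'<\ell_0$, take $g=q_1=1$ and $\theta_1=\ell_0$. Otherwise take $\theta_1=1$, $g=\lceil\sqrt{n'/\ell_0}\,\rceil$ and $q_1=\lfloor n'/g\rfloor$. In both situations,
$$
g\le\sqrt{n'},\qquad q_1\theta_1/g\le\ell_0,\qquad\sqrt{n'\ell_0}/4\le q_1\theta_1\le\sqrt{n'}\,\ell_0 .
$$
The cost of $D_1$ is at most $e^2\ell_0$, and each of the two deterministic rows costs at most $\ell_0$. Further, $\sigma\le3q_1\theta_1$ and $\bar\zeta^2\le3sq_1\theta_1/T$, so $\sigma\bar\zeta^2\le9ns\ell^2/T\to0$. Finally,
$$
\zeta_1|\zeta_2|=\alpha sq_1\theta_1/T\ge c\,s\sqrt{n\ell}/T.\tag{B.5}
$$

*The divergence.* In all cases $\sigma\ge1$, so $\bar\zeta\to0$. Also $\mathcal K\le(e^2+2)\ell_0+1\le10\ell_0$. Assumption A.3 gives $n+1+hk_2=o(P)$, so the construction fits into $P$ variables. It also gives $(gs)^2\le P^{1-11\gamma/12}$, and hence $N_0\ge P/(4gs)$. Therefore
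$$
gs\,e^{\mathcal K}/N_0\le4(gs)^2P^{10\gamma/12-1}\le4P^{-\gamma/12}\to0 .
$$
By Lemma B.2, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. By (B.3)–(B.5), their impulse responses differ by at least a constant times the second term of $R$.

*The parametric term.* Take the null process of case (a), and change the correlation between $v_t$ and $u_t$ to $1/(4\sqrt T)$. This process belongs to $\mathcal M_{\rm all}$ and has $\phi_h=\rho^h/(4\sqrt T)$. Its Kullback–Leibler divergence from the null is at most $-(T/2)\log(1-1/(16T))\le1/16$. By Pinsker's inequality, the total variation distance is below $1/4$.

*Conclusion.* For each $T$, use the comparison that corresponds to the larger term of $R$. We obtain a process with response zero and a mixture of processes with a common response $\phi^*$. They satisfy $|\phi^*|\ge2cR$ and are at total variation distance at most $1/4$. No estimate is at distance less than $cR$ from both responses, so the two error probabilities sum to at least $3/4$. Similarly, under the null, an interval with 95% coverage contains both $0$ and $\phi^*$ with probability at least $1-0.05-0.05-0.25=0.65$. $\square$

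### B.2 The upper bound

Let $M_1=M/(1-\rho)^2$ and $Z_t=(z_{t-K}',\dots,z_{t+h}')'$. The next two lemmas are standard (cf. Basu and Michailidis, 2015), and we prove the versions that we need.

**Lemma B.3.** *Under Assumptions A.1 and A.2, the following hold.*

*(i) The covariance matrix of $z_t$, stacked over any finite set of dates, has eigenvalues in $[1/(4M),M_1]$. The lower bound also holds conditionally on all observations before the first of these dates.*

*(ii) For fixed vectors $\beta_1,\beta_2$, any set $I$ of $m$ dates and any $x>0$, with probability at least $1-4e^{-x}$,*
$$
\big|\beta_1'\big(\mathrm{av}_IZ_tZ_t'-\mathbb EZ_tZ_t'\big)\beta_2\big|\le C\|\beta_1\|\|\beta_2\|\big(\sqrt{x/m}+x/m\big).
$$

*(iii) If $m\ge cT$, then with probability at least $1-C/P$,*
$$
\mathrm{av}_I(\beta'Z_t)^2\ge\|\beta\|^2/(8M)-C\delta^2\|\beta\|_1^2\quad\text{for all }\beta.
$$

**Proof:** (i) The transfer function of the VAR has norm at most $1/(1-\rho)$ on the unit circle, which gives the upper bound. Conditionally on the past, consecutive observations have covariance $(I-\mathcal A)^{-1}(I\otimes\Sigma)(I-\mathcal A')^{-1}$. Here $\mathcal A$ has $A_k$ on its $k$th block subdiagonal, so $\|I-\mathcal A\|\le2$. This gives the conditional lower bound, which implies the unconditional one.

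(ii) By (i), the covariance of $(\beta'Z_t)_{t\in I}$ has norm at most $(K+h+1)M_1\|\beta\|^2$. Lemma 1 of Laurent and Massart (2000) implies that, for an $m$-dimensional $N(0,\Omega)$ vector, the squared norm differs from its mean by more than $2\|\Omega\|(\sqrt{mx}+x)$ with probability at most $2e^{-x}$. Normalize $\beta_1,\beta_2$ to unit length and apply this with $\beta=\beta_1\pm\beta_2$.

(iii) Let $\Omega=\mathrm{av}_IZ_tZ_t'-\mathbb EZ_tZ_t'$ and $k=\lfloor c'm/\ell\rfloor$. Take a $1/4$-net of the unit sphere on each support of size $2k$. There are at most $e^{Ck\ell}$ points in total. For small $c'$, part (ii) and a union bound give $|\beta'\Omega\beta|\le\varepsilon:=1/(216M)$ for all $2k$-sparse unit vectors, with the stated probability. Lemma 12 in the supplement to Loh and Wainwright (2012) states that this implies $|\beta'\Omega\beta|\le27\varepsilon(\|\beta\|^2+\|\beta\|_1^2/k)$ for all $\beta$. Combine this with (i). $\square$

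**Lemma B.4.** *Consider a lasso with penalty $\lambda\ge\delta$, normalized as in Section 3, whose regressors $V_t$ satisfy the inequality in Lemma B.3(iii). Write the response as $\beta_0'V_t+\tilde u_t$, and suppose that $\|\mathrm{av}\,V_t\tilde u_t\|_\infty\le\lambda/2$. Let $S$ contain all unpenalized coordinates, with $|S|\le k$ and $\|\beta_{0,S^c}\|_1\le k\lambda$. If $k\delta^2\to0$, the error $\Delta=\hat\beta-\beta_0$ satisfies*
$$
\|\Delta\|_1\le Ck\lambda,\qquad\|\Delta\|^2+\mathrm{av}(\Delta'V_t)^2\le Ck\lambda^2 .
$$

**Proof:** Comparing the objective at $\hat\beta$ and at $\beta_0$ gives
$$
\mathrm{av}(\Delta'V_t)^2\le3\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1+4k\lambda^2 .
$$
Hence $\|\Delta\|_1\le4\sqrt k\|\Delta\|+4k\lambda$. Inserting this in Lemma B.3(iii) yields $\|\Delta\|^2/(16M)\le3\lambda\sqrt k\|\Delta\|+5k\lambda^2$. Thus $\|\Delta\|\le C\sqrt k\lambda$, and the other bounds follow. $\square$

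**Lemma B.5.** *Under Assumptions A.1 and A.2, the total variation distance between the joint law of the segments in Section 2.2 and the product of their marginal laws tends to zero uniformly.*

**Proof:** Let one segment end at $t_0$, and put $\bar z_j=\mathbb E(z_{t_0+j}\mid z_t,\,t\le t_0)$. For $j\ge1$ we have $\bar z_j=\sum_kA_k\bar z_{j-k}$, so induction gives $\mathbb E\|\bar z_j\|^2\le M_1P\rho^{2j/K}$.

Given the past, the next segment is $N(\bar z,\Omega)$. Here $\bar z$ stacks vectors $\bar z_j$ with $j\ge\ell^2$, and $\Omega$ is nonrandom with $\|\Omega^{-1}\|\le4M$. The mutual information between this segment and the past is at most the expected Kullback–Leibler divergence of $N(\bar z,\Omega)$ from $N(0,\Omega)$. This is at most $2M\,\mathbb E\|\bar z\|^2\le CP\rho^{2\ell^2/K}$.

By the chain rule, the divergence of the joint law from the product law is at most $CTP\rho^{2\ell^2/K}\to0$. Pinsker's inequality completes the proof. $\square$

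From now on we treat the segments as coming from independent copies of the process. Let $\Delta=\hat B-B$ and $C_b=\sqrt{MM_1}$. Since $b'\Sigma_db\le\mathrm{Var}(y_t)$, we have $\|b\|\le C_b$.

As $\hat e_t=e_t-\Delta X_t$, the average in (2.4) can be written as
$$
\mathrm{av}_I\,\hat e_t(Y_t-p_t)=\Sigma_d(b-\beta)+\nu-\Delta\chi,\tag{B.6}
$$
where
$$
\nu=\mathrm{av}_I\,e_t(Y_t-p_t)-\Sigma_d(b-\beta),\qquad\chi=\mathrm{av}_I\,X_t(Y_t-p_t).
$$

**Lemma B.6.** *Let Assumptions A.1 and A.2 hold. Fix $\hat B$ and $\beta$ with $\|\Delta\|\le1$ and $\|\beta-b\|\le C_b$. Let the blocks $I',I$ have independent segments and size $m\ge cT/\log^2T$. If the constant $a$ is sufficiently large, then:*

*(i) $\mathbb E\nu=0$, and every unit vector $u$ satisfies $\mathbb E(u'\nu)^2\ge c/m$ and $\mathbb E(u'\nu)^4\le C/m^2$;*

*(ii) with probability at least $1-C/P$, $\|\nu\|\le C\sqrt{(n+\ell)/m}$ and $\|\chi\|_\infty\le C\sqrt{\ell/m}$.*

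**Proof:** Assumption A.2 gives $(n+\ell^2)/m\to0$. Both $Y_t$ and $u'e_t$ are linear in $Z_t$, with coefficient norms bounded independently of $a$. Moreover, $\mathbb Ee_tY_t=\Sigma_d(b-\beta)$. Hence $\nu=\nu_A-\nu_B$, where
$$
\nu_A=\mathrm{av}_I\,e_tY_t-\mathbb Ee_tY_t,\qquad\nu_B=\mathrm{av}_I\,e_tp_t .
$$
Lemma B.3(ii) applies to $u'\nu_A$, and gives $\mathbb E(u'\nu_A)^4\le C/m^2$ with $C$ independent of $a$. The variable $p_t=\pm a$ is determined by the segment of $I'$ and by observations before $t$. Therefore $\nu_B\sim N(0,a^2\Sigma_d/m)$ exactly.

This proves the statements on the mean and the fourth moment. The triangle inequality in $L^2$ gives $\{m\,\mathbb E(u'\nu)^2\}^{1/2}\ge a/\sqrt M-C$, which is positive for large $a$. The bound on $\|\nu\|$ follows from the tail bounds for $u'\nu_A$ and $u'\nu_B$, and a union bound over a $1/2$-net of the unit sphere with at most $5^{n+1}$ points.

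It remains to bound $\chi$. Let $\xi=\mathbb EX_tY_t$. By Lemma B.3(i), $\|\xi\|\le C_\xi$ for a constant independent of $a$. By Lemma B.3(ii) and Gaussian tail bounds, with probability at least $1-C/P$,
$$
\|\hat\xi-\xi\|_\infty+\|\mathrm{av}_IX_tY_t-\xi\|_\infty\le C\eta,\qquad
\max_j\mathrm{av}_IF_{j,t}^2\le C,\qquad
\max_{j,t}\eta|F_{j,t}|\le\frac{C\ell}{\sqrt m}\le\frac12.\tag{B.7}
$$

We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. On (B.7), the update at date $t$ therefore multiplies the total weight $\sum_j(W_{j,t}^++W_{j,t}^-)$ by at most $1+\eta\mu_t'F_t$. The total weight starts at $2KP$, and after the last update it exceeds each individual weight. Taking logarithms gives, for every $j$,
$$
\Big|\sum_{t\in I}F_{j,t}\Big|\le\frac{\log(2KP)}\eta+\eta\sum_{t\in I}F_{j,t}^2+\sum_{t\in I}\mu_t'F_t.\tag{B.8}
$$

Since $\|\mu_t\|\le\|\mu_t\|_1\le1$,
$$
\mu_t'F_t=\mu_t'\hat\xi-a|\mu_t'X_t|\le\|\hat\xi-\xi\|_\infty+\Upsilon_t,
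$$
where
$$
\Upsilon_t=\|\mu_t\|\left(C_\xi-\frac a{4\sqrt M}\,\mathbb 1\Big\{|\mu_t'X_t|\ge\frac{\|\mu_t\|}{4\sqrt M}\Big\}\right).
$$
Condition on the segment of $I'$ and on the observations up to $t-K-1$. Because the dates in $I$ are $K$ apart, this fixes $\mu_t$ and all earlier $\Upsilon_{t'}$. By Lemma B.3(i), $\mu_t'X_t$ is conditionally normal with variance at least $\|\mu_t\|^2/(4M)$. Whatever its mean, the indicator equals one with probability at least $1-(2\pi)^{-1/2}>1/2$.

For $a\ge8\sqrt MC_\xi$, the bounded variables $\Upsilon_t$ thus have nonpositive conditional means. Azuma's inequality gives $\sum_{t\in I}\Upsilon_t\le C\sqrt{m\ell}$ with probability at least $1-1/P$. With (B.7) and (B.8), it follows that $\|\mathrm{av}_IF_t\|_\infty\le C\eta$. The claim follows from $\chi=(\mathrm{av}_IX_tY_t-\hat\xi)+\mathrm{av}_IF_t$. $\square$

**Proof of Theorem 2:** Write $\kappa_T=s\sqrt n\ell/T$.

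*The initial fit.* By Lemma B.3, for large $C_\lambda$ the conditions of Lemma B.4 hold on $I_0$ for all $n+1$ equations, with $k=s$ and with probability at least $1-C/P$. Hence
$$
\max_i\|\Delta_i\|_1\le Cs\delta,\qquad\|\Delta\|_F^2+\mathrm{av}_{I_0}\|\Delta X_t\|^2\le Cns\delta^2\to0.\tag{B.9}
$$
Lemma B.3(ii) and a net argument give $\|\mathrm{av}_{I_0}e_te_t'-\Sigma_d\|\le C\sqrt{(n+\ell)/T}$ with probability at least $1-C/P$. By (B.9) and the Cauchy–Schwarz inequality, $\|\hat\Sigma_d-\Sigma_d\|\to0$.

We condition on a segment of $I_0$ for which these bounds hold. The eigenvalues of $\hat\Sigma_d$ then lie in $[1/(2M),2M]$, and $Q:=I-\hat\Sigma_d^{-1}\Sigma_d$ is a fixed matrix with $\|Q\|\to0$. In particular, $\|Q\|\le1/4$. For any correction of size $m$, on the event in Lemma B.6(ii),
$$
\|\Delta\chi\|\le\sqrt{n+1}\,\max_i\|\Delta_i\|_1\|\chi\|_\infty\le C\kappa_T\sqrt{T/m}.\tag{B.10}
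$$
Since $\sqrt{T/m}\le C\ell$ for all our blocks, this tends to zero by Assumption A.2.

*The first $J$ corrections.* By (B.6),
$$
b_k-b=Q(b_{k-1}-b)+\hat\Sigma_d^{-1}(\nu_k-\Delta\chi_k).
$$
Suppose that $\|b_{k-1}-b\|\le C_b$, as is true for $k=1$. Then Lemma B.6 applies conditionally on the earlier segments. On the event in its part (ii), $\|b_k-b\|\le C_b/4+o(1)\le C_b$. By induction, these bounds hold for all $k\le J$ with probability at least $1-CJ/P$.

Let $u$ be any vector determined by the segment of $I_0$. Solving the recursion gives
$$
u'(b_J-b)=-u'Q^Jb+\sum_{k=1}^Ju'Q^{J-k}\hat\Sigma_d^{-1}(\nu_k-\Delta\chi_k).
$$
The first term is at most $C\|u\|/T$ in absolute value. Put $j=J-k$, so that $\sqrt{T/m_k}\le C(j+1)$. By (B.10), the term involving $\chi_k$ is at most $C\|u\|4^{-j}(j+1)\kappa_T$ in absolute value. By Lemma B.6(i),
$$
\mathbb E\Big[\big|u'Q^j\hat\Sigma_d^{-1}\nu_k\big|\,\mathbb 1\{\|b_{k-1}-b\|\le C_b\}\Big]\le C\|u\|4^{-j}(j+1)T^{-1/2}.
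$$
Both bounds are summable in $j$, so
$$
u'(b_J-b)=O_p(\|u\|R_T).\tag{B.11}
$$

*The last $L$ corrections.* Condition further on the earlier segments, with $\|b_J-b\|\le C_b$. By Lemma B.6(i), the variables $N_l=\sqrt{m_*}\,\iota'\hat\Sigma_d^{-1}\nu^{(l)}$ are i.i.d. with mean zero, variance $\varsigma^2\in[c,C]$ and bounded fourth moment. By (B.6) and (B.10), with probability at least $1-CL/P$,
$$
\hat\phi^{(l)}-\phi_h=\iota'Q(b_J-b)+N_l/\sqrt{m_*}+O(\sqrt L\kappa_T)\quad\text{uniformly in }l.
$$
The first term is $o_p(R_T)$, by (B.11) with $u=Q'\iota$. Averaging over $l$ and using that $Lm_*$ is of order $T$ proves (a).

Under the conditions of (b), $\sqrt{LT}\kappa_T\to0$, and therefore
$$
\sqrt{Lm_*}\,(\hat\phi_h-\phi_h)=L^{-1/2}\sum_{l=1}^LN_l+o_p(1).
$$
By the Berry–Esseen theorem, the conditional law of $L^{-1/2}\sum_lN_l/\varsigma$ is within $C/\sqrt L$ of $N(0,1)$ in Kolmogorov distance.

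The term $\iota'Q(b_J-b)$ cancels from $\hat\phi^{(l)}-\hat\phi_h$. Hence $\sqrt{m_*}(\hat\phi^{(l)}-\hat\phi_h)=N_l-\bar N+O(\sqrt T\kappa_T)$, where $\bar N$ is the mean of the $N_l$. Chebyshev's inequality gives $Lm_*\widehat{\rm se}^2=\varsigma^2+o_p(1)$, which proves (b). Lemma B.5 transfers both statements to the original sample. $\square$

**Proof of Corollary 1:** Part (a) combines Theorems 1(a) and 2(a).

For the upper bound in (b), let $S=\{j:|B_{ij}|>\delta\}$ in equation $i$. Then $|S|\le s$ and $\|B_{i,S^c}\|_1\le s_r\delta^{1-r}\le s\delta$. Lemma B.4 again gives (B.9), which is the only use of sparsity in the proof of Theorem 2.

For the lower bound, use case (a) of the construction with $\lfloor s_r\delta^{-r}\rfloor\ge s/2$ in place of $s$. The entries of $D_1$ are at most $\delta$, the row of $y$ has the single entry $\rho$, and the row of $x$ is zero. Hence $\max_i\|B_i\|_r^r\le s_r$. The same holds for the null process and for the process used for the parametric term. $\square$

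### B.3 The desparsified lasso

**Proof of Theorem 3:** Use case (c) of the construction in Appendix B.1 with
$$
q_1=1,\qquad g=n-1,\qquad N_0=1,\qquad\theta_1/T=(n-1)\lambda_T^2/16,
$$
and fix any realization of $D_1$. The construction fits into $P$ variables because $ns=o(T)$. We have $\zeta_1^2=(n-1)s\lambda_T^2/16\to0$. By Lemma B.1, the process belongs to $\mathcal M_{\rm all}$ and
$$
|\phi_h|\ge\alpha^2\rho^h\zeta_1^2\ge c\,ns\lambda_T^2.\tag{B.12}
$$

Define $\psi_0$ by $\psi_0'V_t=\alpha\bar{\mathbf 1}'w_t$, and let $\beta_0=\rho^h\psi_0$. Both vectors have $n-1$ nonzero entries. Then
$$
x_t=\psi_0'V_t+v_t,\qquad y_{t+h}=\beta_0'V_t+\tilde u_t,
$$
where $\tilde u_t$ equals $\rho^hu_t$ plus later innovations.

By (B.2), $\tilde u_t$ is uncorrelated with $x_t$ and $v_t$. Both $v_t$ and $\tilde u_t$ are uncorrelated with every entry of $V_t$ outside $\omega_{t-1}$. Their covariances with the entries of $\omega_{t-1}$ are at most $\alpha\zeta_1/\sqrt{gs}\le\lambda_T/4$ in absolute value. For large $C_0$, Lemma B.3(ii) shows that, with probability tending to one,
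$$
\max\big\{\|\mathrm{av}\,V_tv_t\|_\infty,\ \|\mathrm{av}\,V_t\tilde u_t\|_\infty,\ |\mathrm{av}\,x_t\tilde u_t|\big\}\le\lambda_T/2 .
$$
Apply Lemma B.4 with $k=n$ to both lasso problems, taking the reference coefficient of $x_t$ to be zero. Simultaneously for all permitted penalties,
$$
\|\hat\beta-\beta_0\|_1+\|\hat\psi-\psi_0\|_1\le Cn\lambda_T,\qquad\mathrm{av}(\hat v_t-v_t)^2\le Cn\lambda_T^2\to0 .
$$
In particular, $\hat\tau^2\ge\mathrm{av}\,\hat v_t^2\ge1/2$ with probability tending to one.

The optimality conditions of the nodewise lasso give $\hat\tau^2=\mathrm{av}\,\hat v_tx_t$ and $\|\mathrm{av}\,V_t\hat v_t\|_\infty\le\lambda_1$. Hence
$$
\hat\tau^2\hat\phi_h^{\rm DL}
=\mathrm{av}\,v_t\tilde u_t-(\hat\psi-\psi_0)'\mathrm{av}\,V_t\tilde u_t-(\hat\beta-\beta_0)'\mathrm{av}\,V_t\hat v_t
=O_p\big(T^{-1/2}+n\lambda_T^2\big).
$$
Since $s\to\infty$ and $\sqrt Tns\lambda_T^2\to\infty$, we obtain $\hat\phi_h^{\rm DL}=o_p(ns\lambda_T^2)$. Together with (B.12), this proves the theorem. $\square$
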